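# A Neural-Collapse Perspective on the Terminal Phase of t-SNE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-time behavior of the t-SNE gradient flow is an open problem. Earlier work bounds the diameter of the embedding when all affinities are positive. We classify the limits for every affinity matrix and every initialization. The embedding either converges, or expands toward a critical point of a scale-free loss, or *collapses*. In a collapse, groups of points shrink relative to the distances between them, and the group means converge in direction to a KKT point of a minimum-norm separation problem that depends only on the group sizes. The diameter is always $O(t^{1/3})$, and this rate is attained, so the known $t^{1/4}$ bound fails for sparse affinities. We also find the exact threshold on the effective number of neighbors above which clusters must stay bounded. Finally, when $K$ groups are embedded in dimension at least $K-1$, every KKT point except the regular simplex is a strict saddle. Bounded clusters then reach the simplex almost surely under an arbitrarily small random jitter, whatever their sizes.

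## 1 Introduction

t-SNE (van der Maaten & Hinton, 2008) is a standard tool for visualizing high-dimensional data. Its early phase is known to separate well-clustered inputs (Arora et al., 2018; Linderman & Steinerberger, 2019; Cai & Ma, 2022). Much less is known about where the optimization ends. Practitioners warn that distances between clusters may be meaningless (Wattenberg et al., 2016) and that they depend on the initialization (Kobak & Linderman, 2021).

Weinkove (2024) posed the long-time behavior of the gradient flow as an open problem. For positive affinities he proved an optimal diameter bound $O(t^{1/4})$. Jeong & Wu (2024) proved boundedness in the plane for manifold data with perplexity proportional to the sample size. These results leave three questions:

1. What shape does a diverging embedding approach?
2. What happens for the sparse nearest-neighbor affinities used in implementations (van der Maaten, 2014), whose graph is disconnected when the data are well clustered?
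3. How many neighbors are needed to keep each cluster bounded?

We answer them with the idea that Ji et al. (2022) used to explain neural collapse (Papyan et al., 2020). They treat features as free variables and let them diverge without regularization. They then identify the direction of divergence with a KKT point of a minimum-norm separation problem, and use a null vector of the configuration to show that every suboptimal direction is a saddle. In t-SNE the features really are free and unregularized. The loss has a polynomial tail and no margin, so both the separation problem and the proofs are different, but the same plan succeeds.

| Reference | Affinities | Size of the embedding | Limit shape |
|---|---|---|---|
| Jeong & Wu (2024) | manifold data, perplexity $\asymp n$ | bounded in the plane | no divergence |
| Weinkove (2024) | positive | $O(t^{1/4})$, attained | subsequential limits |
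| Do et al. (2026) | any definable loss | not specific to t-SNE | exists |
| This paper | arbitrary | $O(t^{1/3})$, attained; exact threshold | identified |

*Table 1: Results that apply to the t-SNE flow at large times.*

### 1.1 Contributions

- We classify all trajectories and prove the optimal growth bound (Theorems 3.2 and 3.4).
- We find the exact neighbor threshold for bounded clusters. It has order $1$, $\log^2 n$ and $n^{2/3}$ in dimensions one, two and three (Theorem 3.3).
- We prove that the dynamics escape the saddles of the limiting problem (Theorems 3.7 and 3.8). For example, above the threshold, three sufficiently separated, non-collinear clusters in the plane tend to an equilateral triangle, whatever their sizes.

### 1.2 Related Works

**Diverging gradient flows.** Lyu & Li (2020) connect homogeneous networks to KKT points of margin problems. Do et al. (2026) prove directional convergence for definable potentials, and a subsequent preprint proves non-oscillation (arXiv:2612.33902). These general theorems identify neither the limit nor the rate for t-SNE. We use non-oscillation only for Theorem 3.4.

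**Theory of t-SNE.** Murray & Pickarski (2024), Calder et al. (2026) and Haridas & Murray (2026) study large-sample limits and continuum energies. We fix the sample and let time grow.

## 2 Preliminaries and Problem Setup

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ do not depend on time.

### 2.1 Preliminaries

An *affinity matrix* $P\in\mathbb R^{n\times n}$ is symmetric and nonnegative, with zero diagonal and total sum $1$. Its *edges* are the pairs with $p_{ij}>0$, and its *components* are those of this graph. For $Y\in\mathbb R^{n\times s}$ with rows $y_i$, and for $i\ne j$, put
$$d_{ij}=|y_i-y_j|,\qquad w_{ij}=\frac1{1+d_{ij}^2},\qquad Z=\sum_{i\ne j}w_{ij},\qquad q_{ij}=\frac{w_{ij}}Z .$$
The loss is $\mathcal L(Y)=\sum_{i\ne j}p_{ij}\log(p_{ij}/q_{ij})$. Its gradient flow is
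$$\dot y_i=-4\sum_{j\ne i}(p_{ij}-q_{ij})\,w_{ij}\,(y_i-y_j).\tag{2.1}$$
The right side is bounded, so solutions exist for all time. The mean is conserved, and we set it to zero.

For $X$ with distinct rows, let $Q^0(X)$ be the affinity matrix proportional to $|x_i-x_j|^{-2}$. The *scale-free loss* is $\mathcal L_0(X)=\mathrm{KL}(P\,\|\,Q^0(X))$.

The *effective number of neighbors* is
$$\kappa(P)=\frac1{n\|P\|^2}.$$
In the usual construction $p_{ij}=(p_{j|i}+p_{i|j})/2n$, we have $\kappa(P)\ge k$ whenever $\sum_jp_{j|i}^2\le1/k$ for all $i$. This includes uniform $k$-nearest-neighbor affinities on any dataset.

### 2.2 Problem Setup

A trajectory is *tight* if every component has bounded diameter. By (B.3) below, this is equivalent to $\inf_tZ(t)>0$.

Consider a partition into $K\ge2$ groups $G_a$ of sizes $n_a$. A *layout* is a matrix $u\in\mathbb R^{K\times s}$ with $\sum_an_au_a=0$. We use the inner product $\langle u,v\rangle_n=\sum_an_a\,u_a\cdot v_a$ and its norm $|u|_n$. The group means $m_a(t)$ form a layout $m(t)$.

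Our minimum-norm separation problem is
$$\min_u\ |u|_n^2\qquad\text{s.t.}\qquad E(u):=\sum_{a<b}\frac{n_an_b}{|u_a-u_b|^2}\le1.\tag{2.2}$$
It does not involve $P$. In the weighted inner product, $\operatorname{grad}E(u)=-L(u)u$, where
$$(L(u)x)_a=2\sum_{b\ne a}n_b\,\frac{x_a-x_b}{|u_a-u_b|^4}.$$
Hence $u$ is a multiple of a KKT point of (2.2) exactly when $L(u)u$ is a positive multiple of $u$. Up to scale, these layouts are the critical points of
$$\Phi(u)=E(u)+\tfrac18|u|_n^2 .$$

## 3 Main Results

Section 3.1 connects the flow to (2.2). Section 3.2 determines which KKT points the flow selects. All proofs are in the appendices.

### 3.1 Convergence to a First-Order Stationary Point

**Theorem 3.1 (The simplex as a minimum-norm solution).** Every layout with distinct rows satisfies
$$E(u)\,|u|_n^2\ge\frac1n\Big(\sum_{a<b}n_an_b\Big)^2,$$
with equality if and only if $u$ is a regular simplex.

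The natural clock for the group means is $\tau(t)=1+\int_0^t2/Z$.

**Theorem 3.2 (Collapse).** Every tight trajectory either converges to a critical point of $\mathcal L$ or splits into $K\ge2$ groups. In the second case:

- each group is a union of components and has bounded diameter;
- $\tau(t)\asymp t$;
- there is a critical point $u^*$ of $\Phi$, with distinct rows, such that $y_i(t)/\tau(t)^{1/4}\to u^*_a$ for all $i\in G_a$.

*Remark.* The ratio of within-group to between-group spread is therefore $O(t^{-1/4})$. This is the analogue of variability collapse in classification.

Tightness can be guaranteed from $P$ alone. Define
$$\kappa_s(n)=\sup\{\kappa(Q^0(X)):\ X\in\mathbb R^{n\times s}\text{ has distinct rows}\}.$$

**Theorem 3.3 (Exact threshold).**

(a) If $\kappa(P)>\kappa_s(n)$, every trajectory is tight. If $P$ is also connected, every trajectory converges and $\mathcal L$ has a minimizer.

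(b) Let $n\ge s+2$ and $k<\kappa_s(n)$. There is a $P$ with positive off-diagonal entries and $\kappa(P)>k$ for which $\mathcal L$ has no minimizer and a nonempty open set of initializations diverges.

(c) We have $5-o(1)\le\kappa_1(n)\le\pi^4/18<5.42$, $\ \kappa_2(n)\asymp\log^2n$, and $\kappa_3(n)\asymp n^{2/3}$.

The next theorem has no assumption on $P$ or on the initialization.

**Theorem 3.4 (Classification).** Every trajectory does exactly one of the following.

1. *Convergence.* $Y(t)$ converges to a critical point of $\mathcal L$.
2. *Expansion.* $\|Y\|\to\infty$ with $\|Y\|=O(t^{1/4})$, and $Y/\|Y\|$ converges to a critical point of $\mathcal L_0$ with distinct rows.
3. *Collapse.* $ct^{1/4}\le\|Y\|\le Ct^{1/3}$ for large $t$, and $Y/\|Y\|$ converges to a configuration with $2\le K<n$ distinct rows. The groups of equal rows are unions of components, and their layout is a multiple of a KKT point of (2.2).

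In every dimension there is a $P$ with $n=6$ such that $\|Y\|\asymp t^{1/3}$ for a nonempty open set of initializations.

**Corollary 3.5.** If $s=1$ and a trajectory collapses into $K$ groups of equal size, its limit layout is, up to scale and order, the set of zeros of the Hermite polynomial $H_K$.

### 3.2 Second-Order Landscape Analysis

First-order conditions do not single out the simplex.

**Example (A motivating example).** Place three equal groups at equally spaced points on a line in the plane. At the right scale this is a critical point of $\Phi$. There $L(u)$ has eigenvalue $1/4$ on $(-1,0,1)$ and eigenvalue $2/3$ on $(1,-2,1)$. In the linearized motion of the means, the length of the configuration grows like $\tau^{1/4}$, while a bend into the unused coordinate grows like $\tau^{2/3}$.

The same instability is present at every suboptimal critical point. Let $\mathcal H=\{x\in\mathbb R^K:\sum_an_ax_a=0\}$, and let $M(u)=L(u)-I/4$, a self-adjoint operator on $\mathcal H$.

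**Theorem 3.6 (Strict saddles).** If a critical point $u$ of $\Phi$ is not a regular simplex, then $M(u)$ has a positive eigenvalue. If also $s\ge K-1$, the Hessian of $\Phi$ is negative in a direction orthogonal to $u$.

**Theorem 3.7 (The unperturbed flow).**

(a) In the second case of Theorem 3.2, either $u^*$ is a regular simplex, or at each large time the unscaled means $m_a(t)$ lie within $O(t^{-1/4})$ of a subspace of dimension $K-2$.

(b) Suppose $\kappa(P)>\kappa_s(n)$ and $P$ has components $G_1,\dots,G_K$, with $K\ge2$. Fix a layout $v$ with distinct rows, and offsets $\xi_i$ that sum to zero on each component. Start from $y_i=\lambda v_a+\xi_i$ for $i\in G_a$. For all large $\lambda$, the trajectory collapses and its groups are the components. If the rows of $v$ are affinely independent, the limit is a regular simplex.

The second alternative in (a) cannot be dropped, because collinear initializations stay collinear. A small jitter removes it.

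**Definition (Jittered flow).** Fix any $\varepsilon>0$. Follow (2.1), but at each time $t_k=2^{2^k}$ add $\varepsilon t_k^{-1/8}N_k$ to $Y$. The $N_k$ are independent and uniform on the unit ball of centered $n\times s$ matrices.

**Theorem 3.8 (Almost sure selection).** The jittered flow is tight whenever $\kappa(P)>\kappa_s(n)$. Every tight unbounded jittered trajectory collapses as in Theorem 3.2. From every initialization, almost surely on this event, $\operatorname{Hess}\Phi(u^*)\succeq0$. In particular, $u^*$ is a regular simplex whenever $K\le s+1$.

## 4 Conclusion and Discussion

### 4.1 Conclusion

When a t-SNE embedding collapses, the set of possible limit shapes depends only on the group sizes and the dimension. Under the hypotheses of Theorem 3.7(b) or 3.8, at most $s+1$ groups in general position end up equidistant. Their relative distances then retain nothing of the input or of the initial layout.

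### 4.2 Relationship with Other Results

The moment identity (B.2) and edge estimates like (B.3) underlie the work of Jeong & Wu (2024) and Weinkove (2024). Comparing $\|P\|$ with $\|Q\|$ through a planar packing bound is the strategy of Jeong and Wu. The connected planar case of Theorem 3.3(a), with the upper bound on $\kappa_2$, should be read as an abstraction of their argument. We add the disconnected case and the exact converse.

The critical points of (2.2) are the *central configurations* of the inverse-square potential. The special role of the simplex and the instability of flat configurations are classical in celestial mechanics (Saari, 1980; Moeckel, 1990). The Hermite configuration is due to Calogero (1977). Our contribution is to prove that they govern t-SNE.

The proof of Theorem 3.6 follows the convex certificate and null-vector argument of Ji et al. (2022). Using noise to avoid unstable points goes back at least to Pemantle (1990).

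## A Elements of Gradient Dynamics

We use three known facts.

**(F1) Łojasiewicz (1984).** If $F$ is analytic near $x_0$, then $|F-F(x_0)|^\theta\le C|\nabla F|$ near $x_0$, for some $\theta\in[1/2,1)$. A gradient trajectory of an analytic function that has an accumulation point converges to it, and that point is critical.

**(F2) Critical values.** $\mathcal L$ and $\Phi$ have finitely many critical values. Indeed, their gradients are rational, so their critical sets are finite unions of connected smooth manifolds. The function is constant on each one.

**(F3) Non-oscillation (arXiv:2612.33902).** Let a $C^1$ function $F$ and a set $A$ be definable in the same o-minimal structure. Then the times at which a gradient trajectory of $F$ lies in $A$ form a finite union of intervals and points. The trajectory need not be bounded. This applies to $\mathcal L$, which is definable in the real exponential field.

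In the next two lemmas, paths are piecewise $C^1$ and may jump at isolated times. Jumps are needed only for Theorem 3.8. The first lemma is a version of a standard result (Huang & Takáč, 2001).

**Lemma A.1.** Let $u(\sigma)$ stay in a compact set near which $\Phi$ is analytic, and let $u'=-\operatorname{grad}\Phi(u)+\zeta$. Let $j(\sigma)$ be the total size of the jumps after time $\sigma$. If $|\zeta(\sigma)|+j(\sigma)\le Ce^{-\beta\sigma}$ for some $\beta>0$, then $u$ converges to a critical point.

*Proof.* Write $g=|\operatorname{grad}\Phi(u)|$. For large $A$, the function $\Phi(u)+A(e^{-\beta\sigma}+j(\sigma))$ does not increase at jumps. Between jumps its derivative is at most $-\frac12(g^2+e^{-\beta\sigma})$.

Let $\Phi_\infty$ be its limit, and let $H>0$ be its excess over $\Phi_\infty$. By (F1) and compactness, $H^\theta\le C(g+e^{-\beta\sigma/2})$ for large $\sigma$. Hence $-(H^{1-\theta})'\ge cg$, and $\int g<\infty$. So $u$ has finite length, and its limit is critical. ∎

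**Lemma A.2.** Let $M_*$ be self-adjoint with top eigenvalue $\mu>0$, and let $\Pi$ project onto the corresponding eigenspace. There is $\gamma>0$ with the following property. Suppose $x$ is bounded on $[\sigma_0,\infty)$ and $x'=M(\sigma)x+\zeta$, where $\|M(\sigma)-M_*\|_{\rm op}\le\gamma$. Let $r$ be the *total perturbation*, meaning $\int|\zeta|$ plus the total size of the jumps. Then
$$|\Pi x(\sigma_0)|\le|(I-\Pi)x(\sigma_0)|+2r.$$

*Proof.* Choose $\alpha\in(0,\mu)$ above all the other eigenvalues, and let $2\gamma$ be its distance to the spectrum. Put $h=|\Pi x|-|(I-\Pi)x|$. Almost everywhere,
$$h'\ge(\alpha+2\gamma)|\Pi x|-(\alpha-2\gamma)|(I-\Pi)x|-2\gamma|x|-2|\zeta|\ \ge\ \alpha h-2|\zeta|.$$
A jump lowers $h$ by at most twice its size. If $h(\sigma_0)>2r$, then $h\ge h(\sigma_0)-2r>0$ forever. Integrating the inequality then shows that $h$ is unbounded, a contradiction. ∎

## B Omitted Proofs from Section 3.1

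For any $\Xi\in\mathbb R^{n\times s}$, symmetrizing (2.1) gives
$$-\langle\nabla\mathcal L,\Xi\rangle=-2\sum_{i\ne j}(p_{ij}-q_{ij})w_{ij}\,(y_i-y_j)\cdot(\xi_i-\xi_j).\tag{B.1}$$
Take $\Xi=Y$, and use $w_{ij}d_{ij}^2=1-w_{ij}$ and $\sum(p_{ij}-q_{ij})=0$. This yields
$$\frac d{dt}\|Y\|^2=4Z\langle P-Q,Q\rangle\le Z\|P\|^2\le Z.\tag{B.2}$$

Every term of $-\sum p_{ij}\log q_{ij}$ is nonnegative. An upper bound on $\mathcal L$ therefore gives $q_{ij}\ge c$ on edges, that is,
$$1+d_{ij}^2\le C/Z\quad\text{on every edge}.\tag{B.3}$$
The constant depends only on $P$ and the bound on the loss. Since also $Z\ge w_{ij}$, tightness is equivalent to $\inf Z>0$.

If the groups are unions of components, internal forces cancel and there is no attraction between groups. Hence
$$\frac{dm_a}{d\tau}=\frac2{n_a}\sum_{i\in G_a,\ j\notin G_a}w_{ij}^2\,(y_i-y_j).\tag{B.4}$$

**Proof of Theorem 3.1.** Put $r_{ab}=|u_a-u_b|^2$. Centering gives $|u|_n^2=\frac1n\sum_{a<b}n_an_br_{ab}$. The claim is the Cauchy–Schwarz inequality, with equality exactly when all $r_{ab}$ agree. ∎

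**Lemma B.1.** Let $f$ be Lipschitz. If $\|\nabla\mathcal L(Y(t))\|\ge c$ whenever $f(Y(t))\in[\alpha,\beta]$, then $f(Y(t))$ has no limit point in $(\alpha,\beta)$ as $t\to\infty$.

*Proof.* Since $\int\|\nabla\mathcal L\|^2dt<\infty$, the total time spent in $[\alpha,\beta]$ is finite. The speed is bounded, so a limit point in $(\alpha,\beta)$ would force infinitely many disjoint stays of a fixed positive duration. ∎

**Proof of Theorem 3.2.**

*Step 1: the groups.* Let $D$ bound the diameters of the components. Suppose $d_{ij}>nD$ at some time, and project onto $\nu=(y_j-y_i)/d_{ij}$. The components project into at most $n$ intervals of length at most $D$. So some hyperplane orthogonal to $\nu$ separates $y_i$ from $y_j$ and misses the convex hull of every component.

Let $S$ be the set of points on the side of $y_j$. No edge leaves $S$, so
$$\sum_{k\in S}\dot y_k\cdot\nu=\frac4Z\sum_{k\in S,\ l\notin S}w_{kl}^2\,(y_k-y_l)\cdot\nu\ \ge\ \frac4{n^2}\,w_{ij}^2d_{ij}.$$
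By Lemma B.1, $d_{ij}(t)$ has no limit point in $(nD,\infty)$. It is therefore bounded or tends to infinity.

Define the groups as the classes of points at bounded distance. If there is only one group, (F1) gives convergence. Otherwise $\delta:=\min_{a\ne b}|m_a-m_b|\to\infty$.

*Step 2: the motion of the means.* Now let $D$ bound the group diameters. For large $x$, the map $x\mapsto x/(1+|x|^2)^2$ equals $x/|x|^4+O(|x|^{-5})$, and its second derivative is $O(|x|^{-5})$. Expand (B.4) around $m_a-m_b$. The linear terms cancel, because the offsets from each mean sum to zero. For $\delta\ge4D+1$ we obtain
$$\frac{dm}{d\tau}=L(m)m+O(\delta^{-5}),\tag{B.5}$$
with a constant depending only on $D$, $n$ and $s$.

We claim that $|L(m)m|_n\ge c\,\delta^{-3}$. If not, rescaling gives a sequence with $\delta=1$ and $L(m)m\to0$. Translate one point of a closest pair to the origin, and pass to a subsequence along which each point converges or escapes. The converging points form a configuration $v$ of at least two distinct points with $L(v)v=0$. This contradicts $\langle v,L(v)v\rangle_n=2E(v)>0$.

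Since $E\asymp\delta^{-2}$, there is $\delta_0=\delta_0(D,n,s)\ge4D+1$ such that
$$\frac{dE}{d\tau}\le-cE^3\qquad\text{whenever }\delta\ge\delta_0.\tag{B.6}$$
Thus $E^{-2}\ge c\tau$ for large $\tau$, which means $\delta\ge c\tau^{1/4}$. Then (B.5) gives $|dm/d\tau|_n\le C\tau^{-3/4}$, so $|m|_n\le C\tau^{1/4}$. Tightness and $Z\le n^2$ give $\tau\asymp t$.

*Step 3: rescaling.* Put $u=\tau^{-1/4}m$ and $\sigma=\log\tau$. By Step 2, $u$ eventually stays in a compact set of layouts with distinct rows, and
$$\frac{du}{d\sigma}=M(u)u+\zeta=-\operatorname{grad}\Phi(u)+\zeta,\qquad|\zeta|_n\le Ce^{-\sigma/2}.\tag{B.7}$$
Lemma A.1 gives $u\to u^*$. The offsets $y_i-m_a$ are bounded, which completes the proof. ∎

**Proof of Theorem 3.3(a).** If $Z\le z_0<1$, then $(1-z_0)d_{ij}^{-2}\le w_{ij}\le d_{ij}^{-2}$ for all pairs. Hence
$$\|Q\|\ge(1-z_0)\|Q^0(Y)\|\ge\frac{1-z_0}{\sqrt{n\kappa_s(n)}}.$$
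For small $z_0$ the right side exceeds $\|P\|$. By Cauchy–Schwarz, there is then $\eta>0$ such that
$$Z\le z_0\quad\Longrightarrow\quad\langle P-Q,Q\rangle\le-\eta.\tag{B.8}$$

Fix $\alpha\in(0,z_0)$. We claim that $\|\nabla\mathcal L\|$ is bounded below on the part of any sublevel set where $\alpha\le Z\le z_0$. Otherwise take a sequence there with $\nabla\mathcal L\to0$, along which every $d_{ij}$ converges in $[0,\infty]$. Group the points by finite limiting distance. By (B.3), every edge lies inside a group.

Let $\Xi$ consist of the offsets from the group means. It is bounded, so the left side of (B.1) tends to zero. On the right side, the terms between groups tend to zero because $w_{ij}d_{ij}\to0$. The terms inside groups sum to $-2\sum_{\rm inside}(p_{ij}-q_{ij})(1-w_{ij})$. Moreover, $\sum_{\rm inside}(p_{ij}-q_{ij})=\sum_{\rm between}q_{ij}\to0$, because $Z\ge\alpha$. So the right side equals
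$$2Z\langle P-Q,Q\rangle+o(1)\le-2\alpha\eta+o(1),$$
a contradiction.

By Lemma B.1, either $\liminf Z\ge z_0$ or $Z\to0$. In the second case, (B.2) and (B.8) make $\|Y\|$ eventually decreasing, which is incompatible with $Z\to0$. So the trajectory is tight.

If $P$ is connected, tight trajectories are bounded and converge by (F1). Hence $\inf\mathcal L$ is the infimum of the critical values, and it is attained by (F2). ∎

**Proof of Theorem 3.3(b).** Choose $X$ with $\kappa(Q^0(X))>k$, and set $P=Q^0(X)$. Then $\mathcal L(\lambda X)\to0$ as $\lambda\to\infty$.

Suppose $\mathcal L(Y)=0$. Then, for some $\lambda>0$,
$$1+|y_i-y_j|^2=\lambda|x_i-x_j|^2\qquad\text{for all }i\ne j.$$
Since $n\ge s+2$, there is $v\ne0$ with $\sum v_i=0$ and $\sum v_ix_i=0$. Multiplying by $v_iv_j$ and summing over $i\ne j$ gives $-|v|^2-2|\sum v_iy_i|^2=0$, which is impossible.

So the infimum $0$ is not attained, and by (F2) the least critical value is positive. By (F1), every trajectory that starts below this value diverges. ∎

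**Proof of Theorem 3.3(c).** Here $d_{ij}=|x_i-x_j|$, and with sums over ordered pairs,
$$\kappa(Q^0(X))=\frac{\big(\sum d_{ij}^{-2}\big)^2}{n\sum d_{ij}^{-4}}.$$
Let $\delta_i$ be the distance from $x_i$ to its nearest neighbor, and put $\Lambda=\sum_{l<n}l^{-2/s}$.

The points $x_j$ with $\delta_j\ge\delta_i$ are $\delta_i$-separated. Suppose the $l$-th closest of them to $x_i$, other than $x_i$ itself, is at distance $r\ge\delta_i$. Comparing volumes gives $l(\delta_i/2)^s\le(3r/2)^s$. Charging each pair to an endpoint with the smaller $\delta_i$, we get
$$\sum d_{ij}^{-2}\le18\Lambda\sum_i\delta_i^{-2}\le18\Lambda\Big(n\sum d_{ij}^{-4}\Big)^{1/2}.$$
Thus $\kappa_s(n)\le324\Lambda^2$.

Conversely, take $n$ points of $\mathbb Z^s$ that contain a cube with $\lfloor n^{1/s}\rfloor$ points per side. Then $\sum d_{ij}^{-2}\ge cn\Lambda$, and $\sum d_{ij}^{-4}\le Cn$ for $s\le3$. So $\kappa_s(n)\asymp\Lambda^2$ for $s\le3$.

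For $s=1$, equally spaced points give the limit $2(\pi^2/6)^2/(\pi^4/90)=5$. For the upper bound, let $g_i$ be the consecutive gaps. Jensen's inequality gives $(g_{i+1}+\dots+g_{i+l})^{-2}\le l^{-3}\sum_{k=1}^lg_{i+k}^{-2}$. Hence $\sum_{i<j}d_{ij}^{-2}\le\frac{\pi^2}6\sum g_i^{-2}$, and Cauchy–Schwarz yields $\kappa_1(n)\le2(\pi^2/6)^2$. ∎

**Proof of Theorem 3.4.** Put $\rho=\|Y\|$. If the trajectory does not converge, then $\rho\to\infty$ by (F1). By (F3), each coordinate of $Y/\rho$ eventually stays on one side of any given level. Hence $Y/\rho$ converges to some $\hat Y$.

*Case 1: $\hat Y$ has distinct rows.* Then $Z\asymp\rho^{-2}$, and (B.2) gives $\rho=O(t^{1/4})$. Also $\rho\nabla\mathcal L(Y)\to\nabla\mathcal L_0(\hat Y)$, which is orthogonal to $\hat Y$ by scale invariance. Therefore
$$\frac d{dt}\frac Y\rho=-\rho^{-2}\big(\nabla\mathcal L_0(\hat Y)+o(1)\big).$$
Since $\int\rho^{-2}dt=\infty$, convergence forces $\nabla\mathcal L_0(\hat Y)=0$.

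*Case 2: two rows of $\hat Y$ coincide.* Then $Z\rho^2\to\infty$, so by (B.3) every edge has length $o(\rho)$. The groups of equal rows are therefore unions of components. There are at least two groups, because $\hat Y$ is centered and nonzero. Let $u$ be their layout. By (B.4),
$$\frac{dm}{d\tau}=\rho^{-3}\big(L(u)u+o(1)\big).$$
Since $m$ is unbounded, $\vartheta=\int\rho^{-3}d\tau$ tends to infinity, and $m/\vartheta\to L(u)u\ne0$. Also $m/\rho\to u$. So $L(u)u$ is a positive multiple of $u$.

Put $R=|m|_n$, so that $R/\rho\to1$. The last display gives
$$\frac{dR^2}{dt}=\frac{8E(u)+o(1)}{Z\rho^2}.$$
Since $Z\le n^2$, we get $R\ge ct^{1/4}$. By (F3), one of the following holds at all large times:

- $Z\rho\le1$, in which case (B.2) gives $d\rho^2/dt\le1/\rho$;
- $Z\rho>1$, in which case $dR^2/dt\le C/R$.

In both cases $\rho=O(t^{1/3})$.

*Sharpness.* Let $P$ equal $1/8$ on the edges of the two paths $1$–$2$–$3$ and $4$–$5$–$6$. The triangle inequality gives $q_{13}^{-1/2}\le q_{12}^{-1/2}+q_{23}^{-1/2}$. Put $g=\sqrt{q_{12}q_{23}}$ and $x=(q_{12}+q_{23})/g\ge2$. Then
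$$q_{12}+q_{23}+q_{13}\ge g\Big(x+\frac1{x+2}\Big)\ge\frac94\,g.$$
Define $g'$ in the same way for the second path. Unordered pairs have total mass $1/2$, so $g+g'\le2/9$. Hence
$$\mathcal L=\log\tfrac18-\tfrac12\log(gg')\ge\log\tfrac98 .$$

In the closure of the set of attainable matrices $Q$, equality holds only at one matrix $Q^*$. It equals $1/9$ on edges, $1/36$ on the pairs $\{1,3\}$ and $\{4,6\}$, and $0$ elsewhere. Two long, equally spaced collinear triples, placed much farther apart than their length, approach $Q^*$. Direct computation gives $\langle P-Q^*,Q^*\rangle=1/108$.

By compactness, $Q$ is as close to $Q^*$ as we wish on the set $\{\mathcal L<\log\frac98+\epsilon\}$ once $\epsilon$ is small. This set is nonempty, open and forward invariant. On it, (B.2) gives $d\rho^2/dt\ge cZ$.

On the same set, distances between the triples exceed a large multiple of both $1$ and the diameters of the triples. Take the triples as the groups. Then $R\asymp\rho$, and (B.4) gives $dR^2/dt\ge c/(ZR^2)$. Adding the two estimates,
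$$\frac d{dt}(\rho^2+R^2)\ge c\Big(Z+\frac1{ZR^2}\Big)\ge\frac{2c}R .$$
Thus $\rho\ge ct^{1/3}$. ∎

**Proof of Corollary 3.5.** For each ordering of the points on the line, $\Phi$ is strictly convex, so it has at most one critical point. The zeros of $H_K$ satisfy $\sum_{b\ne a}2(x_a-x_b)^{-3}=x_a$ (Calogero, 1977). Hence a multiple of them is critical. ∎

## C Omitted Proofs from Section 3.2

**Proof of Theorem 3.6.** Let $\varphi(r)=1/r+r/(8n)$ and $r_{ab}=|u_a-u_b|^2$. Then, for $x\in\mathcal H$,
$$\Phi(u)=\sum_{a<b}n_an_b\,\varphi(r_{ab}),\qquad\langle x,M(u)x\rangle_n=-2\sum_{a<b}n_an_b\,\varphi'(r_{ab})(x_a-x_b)^2 .$$
The function $\varphi$ is convex, with unique minimizer $\sqrt{8n}$. Let $v$ be a centered regular simplex in $\mathbb R^{K-1}$ with this squared edge length.

Criticality means $M(u)u=0$. If $M(u)\preceq0$, convexity gives
$$\Phi(v)-\Phi(u)\ge-\tfrac12\langle v,M(u)v\rangle_n+\tfrac12\langle u,M(u)u\rangle_n\ge0.$$
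This forces every $r_{ab}=\sqrt{8n}$, which proves the first claim.

Now let $x$ be an eigenvector of $M(u)$ with positive eigenvalue. The columns of $u$ lie in $\ker M(u)\ne\mathcal H$, so $\operatorname{rank}u\le K-2<s$. Choose a unit vector $\nu$ with $u\nu=0$. The direction $x\nu^\top$ is orthogonal to $u$, and a step of size $\epsilon$ along it adds $\epsilon^2(x_a-x_b)^2$ to $r_{ab}$. Therefore
$$\Phi(u+\epsilon x\nu^\top)=\Phi(u)-\tfrac12\epsilon^2\langle x,M(u)x\rangle_n+O(\epsilon^4).\qquad∎$$

**Proof of Theorem 3.7(a).** Suppose $u^*$ is not a regular simplex. By Theorem 3.6, the top eigenvalue of $M(u^*)$ is positive. Let $x_+$ be a corresponding unit eigenvector.

Fix a large $\sigma_0$, and let $\eta$ be the $(K-1)$-th singular value of $u(\sigma_0):\mathbb R^s\to\mathcal H$, taken to be $0$ if $s<K-1$. If $\eta>0$, there is a unit vector $\nu$ with $u(\sigma_0)\nu=\eta'x_+$ for some $\eta'\ge\eta$. By (B.7), the bounded path $x=u\nu$ solves $x'=M(u)x+\zeta\nu$. Lemma A.2 gives
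$$\eta\le2\int_{\sigma_0}^\infty|\zeta|_n\,d\sigma\le Ce^{-\sigma_0/2}.\tag{C.1}$$
The corresponding singular value of $m=\tau^{1/4}u$ is thus $O(\tau^{-1/4})=O(t^{-1/4})$. ∎

**Proof of Theorem 3.7(b).** In this proof, constants do not depend on $\lambda$.

*The components stay bounded and separate.* Let
$$J=\|Y\|^2-|m|_n^2=\sum_a\sum_{i\in G_a}|y_i-m_a|^2.$$
The initial loss is bounded uniformly in $\lambda$, so (B.3) gives $J\le C_1/Z$. Put $J_0=\max\{J(0),C_1/z_0\}$ and $D=2\sqrt{J_0+1}$.

Consider the maximal time interval on which $J<J_0+1$ and $\delta>\delta_0(D,n,s)$. On it, $(y_i-y_j)\cdot(m_a-m_b)>0$ for $i\in G_a$, $j\in G_b$ and $a\ne b$. By (B.4), $|m|_n^2$ increases, so
$$\dot J\le4Z\langle P-Q,Q\rangle.$$
If $J>J_0$, then $Z<z_0$, and the right side is negative by (B.8). So $J\le J_0$. By (B.6), $E(m)$ decreases, so $\delta\ge c\lambda$. For large $\lambda$ the interval is therefore $[0,\infty)$. Then (B.6) gives $\delta\to\infty$, and the groups are the components.

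*The limit is a simplex.* Restart the clock at $\tau(0)=\lambda^4$. This does not change the limit, and it makes $u=v$ at the initial time $\sigma_0$. Integrating (B.6) and (B.5) keeps $u$ in a fixed compact set of layouts with distinct rows. It also gives $|\zeta|_n\le C\lambda^{-2}e^{-(\sigma-\sigma_0)/2}$.

Suppose $v$ has rank $K-1$, and consider the solution of (B.7) from $v$ with $\zeta=0$. It stays in a compact sublevel set of $\Phi$, so it converges. It keeps rank $K-1$, because its columns solve a common linear equation. Applying (C.1) with $\zeta=0$ shows that its limit is a regular simplex.

By (F2), this solution falls strictly below every non-minimal critical value of $\Phi$ in finite time. By continuous dependence, the true solution does so too for large $\lambda$, with a margin independent of $\lambda$. Afterwards $\Phi$ can increase by at most $\frac14\int|\zeta|_n^2=O(\lambda^{-4})$. Its limit is therefore a global minimizer of $\Phi$, which is a regular simplex. ∎

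**Proof of Theorem 3.8.**

*Tightness and collapse.* The kicks are summable and $\mathcal L$ is Lipschitz. So $\mathcal L$ stays bounded and $\int\|\nabla\mathcal L\|^2dt<\infty$. Hence (B.3) and Lemma B.1 still hold. The jumps tend to zero, so they cannot cross a fixed interval at late times, and Step 1 of Theorem 3.2 still produces the groups.

In the proof of Theorem 3.3(a), $Z\to0$ would make $\|Y\|$ decrease between late kicks. Then $\|Y\|$ would be bounded, which gives the same contradiction.

In Step 2 of Theorem 3.2, the $k$-th kick multiplies $E$ by $1+O(t_k^{-1/8})$. The product of these factors converges, so again $c\tau^{1/4}\le\delta$ and $|m|_n\le C\tau^{1/4}$. Thus (B.7) holds between kicks, and $u$ jumps by $O(t_k^{-3/8})$ at time $t_k$. Lemma A.1, with $\beta=3/8$, gives convergence. Since $t_{k+1}=t_k^2$, the total perturbation after the $k$-th kick is
$$O\big(t_k^{-1/2}+t_{k+1}^{-3/8}\big)=O\big(t_k^{-1/2}\big).\tag{C.2}$$

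*Avoiding saddles.* Fix one of the finitely many partitions, and define $u=\tau^{-1/4}m$ from it. Let $\bar u$ be a critical point at which the Hessian has a negative eigenvalue. Take $\gamma$ and $\Pi$ from Lemma A.2 for $M_*=-\operatorname{Hess}\Phi(\bar u)$. Choose an open ball $B$ around $\bar u$ on which the Hessian stays within $\gamma$ of its value at $\bar u$. Countably many such balls cover all these critical points, so it suffices to treat one.

Let $T_r$ be the closure of the set of starting points of paths that stay in $B$ forever and solve $u'=-\operatorname{grad}\Phi(u)+\zeta$ with total perturbation at most $r$. The difference of two such paths satisfies the hypotheses of Lemma A.2, with $M(\sigma)$ equal to minus the average Hessian along the segment between them. So any difference $x$ of two points of $T_r$ satisfies
$$|\Pi x|_n\le|(I-\Pi)x|_n+4r.$$
In particular, $T_r$ meets each line parallel to a top eigenvector of $M_*$ in a set of diameter at most $4r$.

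Condition on the trajectory before $t_k$, which determines $\tau_k=\tau(t_k)$. The kick moves $u$ by $\varepsilon\tau_k^{-1/4}t_k^{-1/8}$ times a random layout with bounded density and bounded support. Put $r_k=\tau_k^{-1/4}t_k^{-1/5}$. By Fubini's theorem, the probability of landing in $T_{r_k}$ is at most $C\varepsilon^{-1}t_k^{-3/40}$. These bounds are summable, so almost surely only finitely many kicks land in $T_{r_k}$.

On the other hand, suppose the trajectory is tight and collapses with this partition to a limit in $B$. Then $r_k\asymp t_k^{-9/20}$, which eventually exceeds the bound (C.2). So every sufficiently late kick lands in $T_{r_k}$. This event therefore has probability zero.

The last assertion of the theorem follows from Theorem 3.6. ∎

## D Limitations and Future Directions

Our results are asymptotic and concern gradient flow without momentum or adaptive gains. Which components end up in the same group can depend on the initialization. For $K>s+1$, problem (2.2) may have several local minimizers, and we do not determine which one is selected. For the unperturbed flow, Theorem 3.7(a) shows that tight trajectories missing the simplex must become flat, but we have not proved that their initializations form a null set when $K\le s+1$. Finally, Theorem 3.4 relies on the recent preprint quoted in (F3). The other theorems do not use it.
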